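# Facility Location with Rectilinear Tours of Any Size: The Cost of Treating the Coordinates Separately

Claude

*Autonomous unpublished manuscript*

**Abstract**

A facility in the plane serves random sets of customers, each set by one shortest rectilinear tour, and the expected tour length is to be minimized. Once a tour can have four customers, the objective need be neither separable in the two coordinates nor convex. We determine how much of each property survives when there is no limit on the size of a tour. A weighted median taken in each coordinate separately, computed from the enclosing rectangles of the sets alone, always costs at most 4/3 times the optimum. No deterministic rule that sees only the horizontal and vertical projections of the sets guarantees a smaller ratio for all tour sizes. The objective is always within a factor $(6+2\sqrt2)/7\approx1.2612$ of a convex function, and no smaller factor holds for all tour sizes.

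## INTRODUCTION

In the Traveling Salesman Location Problem a set of customers calls for service with a known probability. A vehicle leaves the facility, visits them all by a shortest route and returns. The facility is to be placed so that the expected distance traveled is least. We consider one facility in the plane, with rectilinear distances.

Drezner, Steiner and Wesolowsky [4] showed that if no tour has more than three customers, the problem splits into two median problems, one on each axis. They also showed that with four customers the objective can be nonseparable and multimodal. Their remedy, which we call the *rectangle rule*, replaces each tour by the perimeter of the rectangle enclosing it. This restores the two median problems. They bounded the error by 25% for four customers, and by a quantity growing linearly with the size of the tours beyond that.

This raises a question. Suppose that a planner insists on choosing the two coordinates separately, however long the tours are. How much must be lost, and which pair of one-dimensional problems loses least? In the same spirit, how far from convex can the objective become?

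The location problem is due to Burness and White [3], who alternated between routing and solving a Weber problem. Simchi-Levi and Berman [9] gave an $O(n^3)$ heuristic on networks with error at most 50%, and treated the planar problem in [8]. Bertsimas [2] refined the network bound by an amount depending on the probabilities. We know of no earlier constant ratio below 3/2 for a method that computes no tours, although we were unable to consult [8]. If tours may be computed and the sets are listed explicitly, any ratio above 1 can be reached by running Arora's scheme [1] at each point of the grid spanned by the customers. Our concern is what can be achieved without routing.

We show that the price of separating the coordinates is exactly 4/3 for deterministic rules, when tour sizes are unrestricted. The rectangle rule, whose exact ratio is 3/2, puts half the weight of a set at each end of its projection. The best rule puts a third at each end and spreads the last third evenly over the middle half of the projection. Its guarantee cannot be obtained by bounding the objective between two multiples of a separable function, because that method stops at 3/2. We also show that the convex approximation within 25% found in [4] for four customers almost persists for all tours. The exact figure is 26.12...%.

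Two devices used below have been used elsewhere. Held and Kämmerling [6] bound the length of a Steiner tree by examining which half-axes it crosses outside a rectilinear ball. Combining the optimality conditions of a coordinatewise median with an inequality for each customer is familiar from mechanism design; see, for example, [5].

We first study a single set of customers and then turn to the location problem.

## Optimal tours

Let $d(x,y)=|x_1-y_1|+|x_2-y_2|$, and let $d(X,y)$ be the distance from a set $X$ to $y$. For a finite nonempty set $S$ of customers we use the following notation.

- $\ell_S$ is the length of a shortest tour through $S$.
- $f_S(x)$ is the length of a shortest tour through $S$ and $x$.
- $R_S=I_1(S)\times I_2(S)$ is the smallest axis-parallel rectangle containing $S$.
- $x'$ is the point of $R_S$ nearest to $x$.

A *realization* of a tour is a closed curve $T$ obtained by joining consecutive stops by shortest rectilinear paths. Its length is $\ell(T)$. The four closed half-axes at the origin are called north, south, east and west.

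The first lemma is from [4].

**Lemma 1:** (a) If $T$ realizes a tour that visits all of $S$, then $f_S(x)\le \ell(T)+2d(T,x)$.

(b) $f_S(x)=f_S(x')+2d(R_S,x)$.

Proof: For (a), add a return trip to $x$ from the nearest point of $T$ and take shortcuts. For (b), note that $d(x,s)=d(x,x')+d(x',s)$ for every $s\in S$. ∎

Most of our extremal examples come from one construction. Let $P$ be a simple closed polygon made of $N$ unit edges of the integer grid. We call the set of its $N$ grid points the *ring* of $P$.

**Lemma 2:** If $S$ is the ring of $P$, then $f_S(y)=N$ for every $y$ on $P$, and
$$f_S(x)\ge N-1+2d(S,x)\quad\text{for every }x.$$

Proof: Distinct grid points are at least 1 apart. Hence $f_S(y)\ge\ell_S\ge N$, and $P$ itself gives equality when $y$ is on $P$. A tour through $S$ and $x$ has $N-1$ steps between points of $S$ and two steps between $S$ and $x$. ∎

## Tours and their enclosing rectangles

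**Lemma 3:** If $x\in R_S$, then $\ell_S\le f_S(x)\le\frac32\ell_S$.

Proof: A realization $T$ of a shortest tour through $S$ lies in $R_S$ and touches all four sides. It therefore meets both the horizontal and the vertical line through $x$. Thus $d(T,x)$ is at most the shorter side of $R_S$, which is at most $\ell_S/4$. Apply Lemma 1(a). ∎

To do better than 3/2 we take into account where $x$ lies in the rectangle. For an interval $I$ with midpoint $c$ and length $w$, let $\psi_I(t)$ be the mean distance from $t$ to a uniformly distributed point of the *middle half* $[c-w/4,\,c+w/4]$. This function is convex. If $w=0$ it is $|t-c|$. If $w>0$ its derivative is
$$\psi_I'(t)=\max\{-1,\ \min\{1,\ 4(t-c)/w\}\}. \tag{1}$$

**Theorem 4:** Let $x,y\in R_S$, and for $j=1,2$ let $u_j$ be a subgradient of $\psi_{I_j(S)}$ at $x_j$. Then
$$f_S(x)+\frac23\sum_{j=1}^2u_j(y_j-x_j)\le\frac43f_S(y). \tag{2}$$

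Proof: Translate and reflect so that $x=0$ and $y_1,y_2\ge0$. Write $I_j(S)=[-b_j,a_j]$, where $b_j\ge0$ and $0\le y_j\le a_j$. We first show that
$$(1+u_j)y_j\le b_j. \tag{3}$$
This is trivial if $y_j=0$ or $u_j=-1$. Otherwise $a_j>0$, and (1) gives $u_j\le2(b_j-a_j)/(a_j+b_j)$. Therefore
$$(1+u_j)y_j\le\frac{a_j(3b_j-a_j)}{a_j+b_j}=b_j-\frac{(a_j-b_j)^2}{a_j+b_j}\le b_j.$$

Let $T$ realize a shortest tour through $S$ and $y$. It lies in $R_S$ and touches all four sides. Let $2L_1$ and $2L_2$ be its horizontal and vertical lengths, so that $L_j\ge a_j+b_j$ and $f_S(y)=2(L_1+L_2)$. Put
$$\delta=d(T,0),\qquad e_j=L_j-u_jy_j.$$
Lemma 1(a) gives $f_S(0)\le f_S(y)+2\delta$. Hence (2) will follow from
$$e_1+e_2\ge3\delta. \tag{4}$$
From (3), from $u_jy_j\le a_j$, and from the fact that $y$ is on $T$, we have respectively
$$e_j\ge a_j+y_j,\qquad e_j\ge b_j,\qquad y_1+y_2\ge\delta. \tag{5}$$

Let $z$ be a point of $T$ on the bottom side of $R_S$. Since $y$ is in the closed positive quadrant and $z_2\le 0$, every arc from $y$ to $z$ meets the north or the east half-axis. Up to an exchange of the coordinates there are thus two cases.

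*Case a: $T$ meets both the north and the east half-axis.* Then $a_1,a_2\ge\delta$, and (5) gives $e_1+e_2\ge a_1+a_2+y_1+y_2\ge3\delta$.

*Case b: $T$ meets the north half-axis but not the east one.* Then $a_2\ge\delta$. Since $T$ must meet the horizontal axis, it meets the west half-axis, and so $e_1\ge b_1\ge\delta$.

The points $y$ and $z$ divide $T$ into two arcs. Both meet the north half-axis and so reach height at least $\delta$, and one of them reaches height $a_2$. An arc from $y$ to $z$ that reaches height $h$ has vertical length at least $(h-y_2)+(h+b_2)$. Adding the two arcs gives
$$L_2\ge a_2+\delta+b_2-y_2.$$
By (3),
$$e_2\ge a_2+\delta+b_2-(1+u_2)y_2\ge a_2+\delta\ge2\delta,$$
and (4) holds again. ∎

For an interval $I$, let $\mu_I$ be the probability distribution with mass 1/3 at each end of $I$ and mass 1/3 spread uniformly over the middle half. If $I$ is a point, all the mass is at that point. Define
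$$\phi_I(t)=2\int|t-z|\,d\mu_I(z)=\frac23w+\frac43d(I,t)+\frac23\psi_I(t), \tag{6}$$
where $w$ is again the length of $I$.

**Corollary 5:** Let $x$ and $y$ be any two points of the plane, and let $g_j$ be a subgradient of $\phi_{I_j(S)}$ at $x_j$. Then
$$f_S(x)+\sum_{j=1}^2g_j(y_j-x_j)\le\frac43f_S(y). \tag{7}$$

Proof: Write $I_j=I_j(S)$. By (6), $g_j=\frac43\sigma_j+\frac23u_j$, where $\sigma_j$ and $u_j$ are subgradients at $x_j$ of $d(I_j,\cdot)$ and of $\psi_{I_j}$. The slope of $\psi_{I_j}$ is $-1$ to the left of $I_j$ and $1$ to the right. Thus $u_j$ is also a subgradient at $x_j'$, and $u_j(x_j-x_j')=d(I_j,x_j)$. We obtain
$$d(I_j,x_j)+\sigma_j(y_j-x_j)\le d(I_j,y_j),$$
$$d(I_j,x_j)+u_j(y_j-x_j)=u_j(y_j-x_j')\le u_j(y_j'-x_j')+d(I_j,y_j).$$
Multiply these by 4/3 and 2/3, sum over $j$, and add $f_S(x')$ to both sides. By Lemma 1(b) the left side becomes that of (7). By Theorem 4, applied to $x'$ and $y'$, the right side is at most $\frac43f_S(y')+2d(R_S,y)\le\frac43f_S(y)$. ∎

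## Tours and convex functions

Put
$$K=1+2\sqrt2,\qquad \kappa=4-K=3-2\sqrt2,\qquad \rho=1+\frac1K=\frac{6+2\sqrt2}{7}.$$
The square root enters through the following numerical fact.

**Lemma 6:** Let $\alpha,\beta\in[0,1]$ and $b_1,b_2\ge0$ satisfy $\alpha+b_1\ge1$ and $\beta+b_2\ge1$. Put
$$b=\max\{b_1,b_2\},\qquad \xi=\alpha+\beta-b_1-b_2,\qquad \Delta=\alpha\beta-b_1b_2.$$
If $\xi>\kappa$, then $\Delta\ge\frac29(1+b)^2(\xi-\kappa)$.

Proof: If $b\le\frac12$, then
$$\Delta-\tfrac12\xi=(\alpha-\tfrac12)(\beta-\tfrac12)-(\tfrac12-b_1)(\tfrac12-b_2)\ge0,$$
and the claim follows from $\frac29(1+b)^2\le\frac12$.

Now let $b>\frac12$. Since $\xi>0$ we have $b<2$, and hence $b\ge\frac29(1+b)^2$. It therefore suffices to prove $\Delta\ge b(\xi-\kappa)$. We use the identity
$$\Delta=b\xi+(\alpha-b)(\beta-b).$$
Both $\alpha$ and $\beta$ lie in $[1-b,1]$. So if the last product is negative, it is at least
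$$-(1-b)(2b-1)=b\,(2b+1/b-3)\ge b\,(2\sqrt2-3)=-b\kappa.\qquad∎$$

**Theorem 7:** For every $S$ there is a convex function $G_S$ on the plane with $G_S\le f_S\le\rho\,G_S$.

Proof: For each $x\in R_S$ we will find an affine function $A_x$, with both slopes in $[-2,2]$, such that
$$A_x\le f_S\ \text{ on }R_S,\qquad f_S(x)\le\rho A_x(x). \tag{8}$$
This is enough. Indeed, $A_x(y')+2d(R_S,y)$ is a sum of two convex functions, one of $y_1$ and one of $y_2$. By Lemma 1(b), its supremum over $x\in R_S$ can be taken as $G_S(y)$.

If $f_S(x)\le\rho\ell_S$, the constant $A_x=\ell_S$ satisfies (8). Otherwise translate and scale so that $x=0$ and $f_S(0)=\ell_S+2$. Writing $\ell_S=2L$, we then have $L<K$. Let $T$ realize a shortest tour through $S$. By Lemma 1(a), $d(T,0)\ge1$.

*The position of the tour.* Since $0\in R_S$, the curve $T$ meets both axes. Suppose it met both halves of one axis. Each of the two arcs between the meeting points would cross the other axis at distance at least 1 from the origin, and so have length at least 4. This contradicts $L<K<4$.

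After reflections, then, $T$ meets the north and east half-axes and neither of the others. Being connected, it avoids the closed southwest quadrant.

Let $(-b_1,-b_2)$ be the lower left corner of $R_S$, and put
$$\alpha=\min\big\{1,\ \min\{s_2: s\in S,\ s_1\le0\}\big\},\qquad \beta=\min\big\{1,\ \min\{s_1: s\in S,\ s_2\le0\}\big\}.$$
Both are positive. Since $d(S,0)\ge1$, we have $\alpha+b_1\ge1$ and $\beta+b_2\ge1$.

Take a leftmost point of $S$, which lies above the horizontal axis. Take also a point of $S$ that is leftmost among those on or below that axis. Each of the two arcs of $T$ between these points passes through some $(t,0)$ with $t\ge1$. Each therefore has horizontal length at least $(1+b_1)+(1-\beta)$. Symmetrically, the vertical length of $T$ is at least $2(2+b_2-\alpha)$. In the notation of Lemma 6 this says $L\ge4-\xi$, so
$$\xi-\kappa\ge K-L>0. \tag{9}$$

*The affine function.* Put $\gamma=(K-L)/(K+1)$. By (9), Lemma 6 and $K+1>9/2$, we have $\Delta>0$, and $\theta=\gamma/\Delta$ satisfies $0<\theta\le(1+b)^{-2}$. Define
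$$\lambda(z)=\gamma-\theta(\alpha+b_2)z_1-\theta(\beta+b_1)z_2,\qquad A_x=\ell_S+2\lambda.$$
Both slopes of $\lambda$ lie in $[-1,0]$, and
$$\rho A_x(0)=2\rho(L+\gamma)=2(L+1)=f_S(0).$$
Substituting $\gamma=\theta\Delta$ gives $\lambda(-b_1,\alpha)=\lambda(\beta,-b_2)=0$ and $\lambda(-b_1,-b_2)=\theta(\alpha+b_2)(\beta+b_1)$. Hence
$$\lambda(-b_1,-b_2)\le1,\qquad\lambda(1,-b_2)\le0,\qquad\lambda(-b_1,1)\le0. \tag{10}$$

*The function lies below $f_S$.* Given $y$, let $s$ and $t$ be its neighbors on a shortest tour through $S$ and $y$. Let $Q$ be the rectangle with opposite corners $s$ and $t$, and let $z$ be its lower left corner. Deleting $y$ leaves a tour of length $\ell_S+2c$ for some $c\ge0$, and
$$f_S(y)=\ell_S+2c+2d(Q,y).$$
Putting the origin in the place of $y$ shows that $c+d(Q,0)\ge1$. The slopes of $\lambda$ give $\lambda(y)\le\lambda(z)+d(Q,y)$. It therefore remains to prove $\lambda(z)\le c$.

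If $s_1,t_1\le0$, then $z_1\ge-b_1$ and $z_2\ge\alpha$, so $\lambda(z)\le0\le c$. The case $s_2,t_2\le0$ is symmetric.

Otherwise the upper right corner of $Q$ has both coordinates positive. Then $d(Q,0)=r$, where $r=z_1^++z_2^+$ and $z_j^+=\max\{z_j,0\}$. Put $\tau_j=z_j^+/\max\{1,r\}$. Form the convex combination of the three points in (10) with weights $1-\tau_1-\tau_2$, $\tau_1$ and $\tau_2$. Its $j$-th coordinate is $\tau_j-(1-\tau_j)b_j$, which is at most $z_j$. Consequently
$$\lambda(z)\le1-\tau_1-\tau_2=\max\{0,1-r\}\le c.\qquad∎$$

## Optimal facility location

An *instance* is a finite family of sets $S$, each with a probability $p_S>0$ of calling for a tour. The problem is to minimize
$$F(x)=\sum_Sp_Sf_S(x).$$
Let $F^*$ be the minimum. We say that $F$ is *within a factor $c$* of $G$ if $G\le F\le cG$ everywhere. In this section we measure how far $F$ can be from convex, from unimodal and from separable.

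**Theorem 8:** In every instance, $F$ is within a factor $\rho=(6+2\sqrt2)/7$ of a convex function. No smaller constant holds for all instances.

Proof: The function $\sum_S p_SG_S$, with $G_S$ from Theorem 7, proves the first statement.

For the second, let $k$ be a large integer and put $a=\lceil k/\sqrt2\,\rceil$, $t=k(k-a)/a$ and $h=\lceil t\rceil$. Let the only set be the ring of the hook-shaped polygon with successive vertices
$$(-a,k-a),\ (-a,k),\ (k,k),\ (k,-h),\ (k+1,-h),\ (k+1,k+1),\ (-a-1,k+1),\ (-a-1,k-a).$$
Its length is $N=4a+4k+2h+6=2Kk+O(1)$, and it stays at distance at least $k$ from the origin.

The origin lies on the segment between the points $(-a,k-a)$ and $(k,-t)$ of the polygon. By Lemma 2, every convex $G\le F$ has $G(0)\le N$, whereas $F(0)\ge N-1+2k$. The quotient $(N-1+2k)/N$ tends to $1+1/K=\rho$. ∎

Closeness to a convex function does not make local search safe, even for short tours.

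**Theorem 9:** Every local minimum $x$ of $F$ has $F(x)\le2F^*$. No smaller constant holds, even when every set has at most four points.

Proof: For each $S$ let $s_S$ and $t_S$ be the neighbors of $x$ on a shortest tour through $S$ and $x$. Put
$$W(y)=\sum_Sp_S\big(d(y,s_S)+d(y,t_S)\big).$$
Since $F(y)-F(x)\le W(y)-W(x)$, the point $x$ is a local minimum of $W$. As $W$ is convex, it is a global minimum.

For any $y$, Lemma 1(a) gives $f_S(x)\le f_S(y)+d(x,s_S)+d(x,t_S)$. Also $2d(y,s)\le f_S(y)$ for each $s\in S$. Hence
$$F(x)\le F(y)+W(x)\le F(y)+W(y)\le2F(y).$$

For the second statement let $0<\varepsilon<\frac12$. Give probability $\frac12+\varepsilon$ to the set $S$ of the four corners of $[0,1]\times[-\varepsilon,\varepsilon]$, and probability $\frac12-\varepsilon$ to the single point $(1,0)$. The perimeter tour of $S$ is shorter than the other two by at least $4\varepsilon$. So near the origin $f_S(z)=2+4\varepsilon+2|z_1|$, while the single point costs $2(1-z_1+|z_2|)$. The origin is thus a strict local minimum, and $F(0,0)/F(1,0)\to2$ as $\varepsilon\to0$. ∎

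The rectangle rule of [4] minimizes $\sum_Sp_S\,d(R_S,x)$. Equivalently, it minimizes the separable function
$$B(x)=\sum_Sp_S\big(\ell_S+2d(R_S,x)\big).$$
The upper bound in the next theorem is of the same kind as the 50% bound of [9], and we claim no novelty for it. Our interest is in its sharpness.

**Theorem 10:** In every instance $F$ is within a factor 3/2 of $B$, and so the rectangle rule costs at most $\frac32F^*$. No smaller constant bounds the ratio of the rectangle rule in all instances. Moreover, for each $c<3/2$ there is an instance in which $F$ is not within a factor $c$ of any function $G_1(x_1)+G_2(x_2)$.

Proof: The first statement follows from Lemmas 1(b) and 3.

For $k\ge2$, take the unit squares with lower left corners $(i,j)$, where $0\le i,j\le k-1$ and $i+j\in\{k-1,k\}$. They form a staircase whose boundary has length $4k$. Let $Z_k$ be its ring. The enclosing rectangle is $[0,k]^2$, and $k-1\le z_1+z_2\le k+2$ for all $z\in Z_k$. Writing $f=f_{Z_k}$, Lemma 2 gives
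$$f(0,k)=f(k,0)=4k,\qquad f(0,0)\ge6k-3,\qquad f(k,k)\ge6k-5.$$
If $f$ is within a factor $c$ of a separable $G$, then
$$12k-8\le c\,\big(G(0,0)+G(k,k)\big)=c\,\big(G(0,k)+G(k,0)\big)\le8kc.$$
Hence $c\ge\frac32-\frac1k$.

Finally, give probability $1-\varepsilon$ to $Z_k$ and $\varepsilon$ to the single point $(0,0)$. The rectangle rule must choose the origin. There the cost is at least $(1-\varepsilon)(6k-3)$, while $F(0,k)\le4k$. ∎

## Locating the facility one coordinate at a time

For $j=1,2$ let $\hat x_j$ be any median of the mass distribution
$$\sum_Sp_S\,\mu_{I_j(S)}. \tag{11}$$
We call this the *rule of thirds*. Although no separable function approximates $F$ better than $B$ does in the worst case, this rule has a better guarantee than the minimizer of $B$.

**Theorem 11:** In every instance, whatever the sizes of the sets, $F(\hat x)\le\frac43F^*$.

Proof: A median minimizes the mean distance, so by (6) $\hat x_j$ minimizes the convex function $\sum_Sp_S\phi_{I_j(S)}$. There are therefore subgradients $g_{S,j}$ of $\phi_{I_j(S)}$ at $\hat x_j$ with $\sum_Sp_Sg_{S,j}=0$. Apply (7) with $x=\hat x$ and $y$ an optimal location, multiply by $p_S$, and sum over $S$. The linear terms cancel. ∎

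**Corollary 12:** A location of cost at most $\frac43F^*$ can be found in $O(q)$ arithmetic operations from the rectangles and probabilities of $q$ sets. If instead $n$ customers call independently with given probabilities, it can be found in $O(n^2)$ operations.

Proof: The cumulative mass of (11) is a sum of $O(q)$ step and ramp functions, each with one breakpoint. We use the usual pruning method [7]. Evaluating the sum at the median breakpoint shows on which side to continue. Half of the terms are affine on that side and can be merged into one. The total work is $O(q+q/2+\cdots)=O(q)$.

In the independent case, number the customers in order of the coordinate considered, and let $\pi_i$ be the probability that customer $i$ calls. The first caller is $i$ and the last is $h>i$ with probability
$$\pi_i\pi_h\prod_{r<i}(1-\pi_r)\prod_{r>h}(1-\pi_r).$$
For $h=i$ the factor $\pi_h$ is omitted, and when nobody calls there is no cost. Thus (11) involves only $O(n^2)$ intervals, whose weights are found in $O(n^2)$ operations from prefix and suffix products. ∎

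### Example

Let the staircase $Z_{100}$ have probability 0.9, and let a single customer at the origin have probability 0.1. The rectangle rule chooses the origin, at a cost of at least $0.9\times597=537.3$.

On each axis, (11) has mass 0.4 at 0, mass 0.3 spread over $[25,75]$, and mass 0.3 at 100. The rule of thirds therefore gives $\hat x=(125/3,\,125/3)$. This point is at distance $47/3$ from the customer $(50,49)$, so by Lemma 1(a)
$$F(\hat x)\le0.9\,(400+94/3)+0.1\,(500/3)<404.9.$$
For comparison, $F(50,49)=379.8$.

## Locating the facility from projections

By a *projection rule* we mean a deterministic rule whose answer depends only on the probabilities and, for each set, on two lists: the sorted horizontal coordinates of its customers and their sorted vertical coordinates. No limit is placed on computing time. This class contains the deterministic rules that use only enclosing rectangles, and those that choose each coordinate from the projection of the instance on that axis. In particular it contains the rule of thirds, with any fixed choice of median.

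**Theorem 13:** For every projection rule and every integer $k\ge2$, there is an instance with two sets of $12k$ customers, some of them coincident, on which the rule costs at least $\left(\frac43-\frac1{2k}\right)F^*$. Hence 4/3 is the least ratio that a projection rule can guarantee over all instances.

Proof: Let $S^+$ be the ring of the L-shaped polygon with successive vertices
$$(0,k),\ (k,k),\ (k,-k),\ (k-1,-k),\ (k-1,k-1),\ (0,k-1).$$
Its length is $6k$. For each of its points $(s_1,s_2)$, add a customer at $(k,-s_2)$. That location is already in the ring, so $f_{S^+}$ is unchanged, but the list of vertical coordinates is now symmetric about 0.

Let $S^-$ be the mirror image of $S^+$ in the vertical axis, and give each set probability 1/2. Both contain $(0,k)$, so $F^*=6k$.

Reflecting this instance in the horizontal axis changes none of the lists. The rule therefore gives the same answer $x$ for the instance and for its reflection. By symmetry between the two, we may suppose that $x_2\le0$ and consider the original instance.

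Each point $s$ of $S^+$ either has $s_1\ge k-1$, or has $s_1\ge0$ and $s_2\ge k-1$. In both cases $d(s,x)\ge k-1-x_1$. Likewise $d(S^-,x)\ge k-1+x_1$. By Lemma 2,
$$F(x)\ge6k-1+d(S^+,x)+d(S^-,x)\ge8k-3=\Big(\frac43-\frac1{2k}\Big)F^*.$$
The last statement follows from this and Theorem 11. ∎

Coincident customers are not essential. They can be separated by small horizontal shifts, which keep the two instances indistinguishable and change $F$ by as little as we please.

The guarantees of [4] for short tours can be kept along with the ratio 4/3. Let $\ell(R_S)$ be the perimeter of $R_S$. By [4, Corollary 8 and Theorem 11],
$$\ell(R_S)+2d(R_S,x)\le f_S(x)\le c\,\ell(R_S)+2d(R_S,x),$$
with $c=1$ if $S$ has at most three points and $c=5/4$ if it has four. For such a set, (7) therefore holds with $c$ in place of 4/3 when $g_j$ is a subgradient of $2d(I_j(S),\cdot)$. We may thus give these sets half their mass at each end in (11), use thirds for the larger sets, and repeat the proof of Theorem 11. The resulting rule is exact when no set has more than three points, is within 5/4 when no set has more than four, and is always within 4/3.

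We have not determined the best ratio for a fixed bound of four or more on the size of the sets, nor the best ratio for randomized rules.
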